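# Budgeting Step-size: The Exact Limit of Gradient-based ℓ∞ Attacks on High-dimensional Concave Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative attacks usually take $T$ steps of size $\epsilon/T$, so they travel no farther than the perturbation radius $\epsilon$. We determine what this restriction costs on smooth concave losses over an $\ell_\infty$ ball of high dimension. As $T\to\infty$, I-FGSM guarantees exactly $1/2$ of the attainable loss increase. The best guarantee of any attack that uses local information is $0.5360\ldots$, and a Frank–Wolfe iteration attains it. More generally, guaranteeing the fraction $1-\gamma$ takes a path of length exactly $(2\ln\frac1\gamma-1+\gamma)\epsilon$ in the limit. The lower bound allows randomization, derivatives of all orders, unlimited iterations and any fixed number of free restarts. The same construction shows that $T$ exact optimizations over balls of radius $r\epsilon$, $0<r<1$, can guarantee $1-(1-r)^T$ and no more. Both optimal values also hold for the $\ell_1$, spectral and nuclear norms.

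## 1. Introduction

An adversarial example is a small perturbation of an input that changes the prediction of a neural network. It is usually found by maximizing a loss over an $\ell_\infty$ ball of radius $\epsilon$, for instance with FGSM [2], I-FGSM [3] or MI-FGSM [4]. The step-size of these attacks is commonly tied to the number of iterations, as $\epsilon/T$ in [4] or $2.5\epsilon/T$ in [5]. More iterations then refine the path of the attack without lengthening it.

Tao et al. [1] interpret the sign function in these attacks as a step-size rule. They propose the adaptive attacks AdaI-FGM and AdaMI-FGM and analyze convergence for concave losses. They also discard the rule $\epsilon/T$ as too restrictive, but they do not quantify the restriction.

This leaves three questions. *How much of the attainable loss does I-FGSM reach with step-size $\epsilon/T$?* *Do momentum or accumulated gradients make better use of the same distance?* *How far can any change of step-size or direction improve the guarantee?* We answer them for smooth concave losses. Our contributions are the following.

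- We find the exact dimension-free trade-off between distance travelled and loss gained, over all attacks that use local information. At distance $\epsilon$ the optimal fraction is $0.5360\ldots$.
- We find the exact trade-off of I-FGSM as $T\to\infty$. It is strictly worse at every positive distance, and the momentum of MI-FGSM or HBI-FGSM does not improve it. With arithmetic averaging and small step-size, AdaI-FGM and AdaMI-FGM guarantee only $O(1/\sqrt d)$ at a fixed distance in dimension $d$.
- We find the exact dimension-free value of $T$ calls to an $\ell_\infty$ ball oracle, including for randomized algorithms.

## 2. Related work

We first fix the problem, and then recall the relevant attacks and the closest complexity results.

### 2.1 Optimization problems

Place the clean input at the origin and rescale so that $\epsilon=1$. The problem is to maximize $J$ over $Q=\{x\in\mathbb R^d:\|x\|\le1\}$. The norm is $\ell_\infty$ unless we say otherwise. We measure a point by its *gain*

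$$\rho_J(x)=\frac{J(x)-J(0)}{\Delta},\qquad \Delta=\max_QJ-J(0)>0.$$

As in the analysis of [1], $J$ is concave. We also require its gradient to be Lipschitz.

### 2.2 Gradient-based attack methods

Write $g_t=\nabla J(x_t)$, let $P_Q$ denote clipping, and set $x_{-1}=x_0=0$. I-FGSM is

$$x_{t+1}=P_Q[x_t+\alpha_t\operatorname{sign}(g_t)].\tag{1}$$

MI-FGSM replaces $g_t$ by $\sum_{s\le t}\mu^{t-s}g_s/\|g_s\|_1$. HBI-FGSM [1] adds $\mu(x_t-x_{t-1})$ inside the bracket. With arithmetic averaging, AdaMI-FGM [1] is the coordinate-wise iteration

$$x_{t+1}=P_Q\Big[x_t+\frac{\alpha g_t}{(\sum_{s\le t}g_s^2)^{1/2}+\delta}+\mu(x_t-x_{t-1})\Big],\tag{2}$$

and AdaI-FGM is the case $\mu=0$.

Later work develops other step-size rules that restore convergence [6, 7]. Weigand et al. [8] identify the small-step limit of I-FGSM as a curve of maximal slope. Chen et al. [9] use the Frank–Wolfe method [10] as an attack.

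### 2.3 Path length and ball oracles

Gupta et al. [11] bound the Euclidean path length of gradient descent and gradient flow. Convex body chasing also charges for movement [12, 13], but there the algorithm is shown each set that it must enter. Here it sees one fixed function, and only locally.

Carmon et al. [14] show that an oracle for exact optimization over Euclidean balls permits acceleration. For $\ell_p$ balls of relative radius $r$ with $2\le p<\infty$, Adil et al. [15] obtain order $r^{-p/(p+1)}$ iterations, times a logarithm of the accuracy. Their lower bound concerns zero-respecting algorithms and omits this logarithm.

Our upper bounds use the standard comparison with a point on the segment to an optimum [10, 14, 16, 17]. Our lower bounds use chains of hidden affine pieces [18], local smoothing [19] and random pieces [20]. The new ingredient is a chain that forces every attack to reverse its earlier moves, which yields the exact constants.

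## 3. Attacks under a movement budget

We first examine the existing attacks and then optimize over all attacks. Formal statements and proofs are in the Appendix.

### 3.1 Analyzing sign-based and adaptive attacks

With $\alpha_t=B/T$ and $T\to\infty$, the worst-case gain of I-FGSM over all dimensions is exactly

$$\rho_{\rm sign}(B)=1-\exp\Big(-\int_0^B\frac{ds}{\min(1+s,2)}\Big)=\begin{cases}B/(1+B),&B\le1,\\[2pt]1-\frac12e^{-(B-1)/2},&B\ge1\end{cases}\tag{3}$$

(Theorems A.1 and A.3). A single loss holds I-FGSM, MI-FGSM and HBI-FGSM arbitrarily close to this value, for every schedule of total speed at most $B$.

The adaptive iteration (2) can use distance much less efficiently. A coordinate whose gradient has just become nonzero moves fast, however little it contributes to the loss. If many such coordinates become active in turn, they exhaust the budget. For fixed $\mu<1$ and small $\alpha$, the gain can be $O(B/\sqrt d)$ (Theorem A.8).

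### 3.2 The optimal attack

For $0<\gamma\le1$ define

$$\Phi(\gamma)=\int_\gamma^1\frac{2-u}{u}\,du=2\ln\frac1\gamma-1+\gamma,\qquad \rho^*(B)=1-\Phi^{-1}(B).\tag{4}$$

Algorithm 1 is the Frank–Wolfe method with a schedule that spends the budget evenly. In every norm, its gain is at least $\rho^*(B)-O(1/T)$ (Theorem A.1).

> **Algorithm 1: Frank–Wolfe with budget $B$**
>
> **Input:** loss $J$, budget $B>0$, number of iterations $T>B$.
>
> 1. Set $x_0=0$ and $\beta_0=1$.
> 2. For $t=0,\dots,T-1$:
>    - choose $z_t\in\arg\max_{z\in Q}\langle g_t,z\rangle$, for example $z_t=\operatorname{sign}(g_t)$ in $\ell_\infty$;
>    - set $\lambda_t=\dfrac{B}{T(2-\beta_t)}$ and $\beta_{t+1}=(1-\lambda_t)\beta_t$;
>    - set $x_{t+1}=(1-\lambda_t)x_t+\lambda_tz_t$.
>
> **Output:** $x_T$.

Our main result is that no attack with local information and movement $B$ has a better dimension-free guarantee (Theorem A.5).

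The hard loss first rewards raising all coordinates. It then reveals, one small random group at a time, that some coordinates belong at $-1$. When a fraction $\gamma$ of the gain remains, the next group sits near $1-\gamma$, at distance $2-\gamma$ from its target. Reducing the remainder by $d\gamma$ therefore costs $(2-\gamma)\,d\gamma/\gamma$, the integrand of (4).

### 3.3 Exact optimization in small balls

Suppose instead that each step chooses a ball of radius $r\in(0,1)$ anywhere in a fixed bounded region and learns $J$ on the whole ball. Momentum and extrapolation are then free. The optimal dimension-free gain after $T$ steps is exactly $1-(1-r)^T$ (Theorem A.6), and the contracting-point iteration of Doikov and Nesterov [17] attains it. Thus the $\ell_\infty$ ball oracle admits no acceleration for this problem, even by a constant factor.

## 4. Comparison and discussion

The table evaluates (3) and (4).

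| Budget $B$ | 1 | 2 | 2.5 | 5 |
|---|---|---|---|---|
| I-FGSM | 0.500 | 0.697 | 0.764 | 0.932 |
| Optimal attack | 0.536 | 0.747 | 0.809 | 0.949 |

To guarantee $1-\gamma$, I-FGSM needs distance $\int_\gamma^1\min(1/u,2)\,du/u$. This exceeds $\Phi(\gamma)$ for every $\gamma<1$, so steepest ascent in $\ell_\infty$ is never optimal. The gap is modest, however. Any attack needs distance about $8.22$ to guarantee 99% of the gain, which supports the decision in [1] to abandon $\epsilon/T$.

These are worst-case statements. The hard losses need high dimension and have large smoothness constants, although in Theorem A.5 neither depends on the number of iterations. The budget counts all points at which the loss is examined, including look-ahead points. Our results say nothing about transferability, and Theorem A.8 does not conflict with bounds on the iteration count of (2).

## 5. Conclusion and future work

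On high-dimensional smooth concave losses, the distance an attack travels imposes an exact limit on its guarantee. Under the usual budget, redesigning I-FGSM can raise that guarantee from $1/2$ to $0.5360\ldots$ and no further. It remains to find the optimal trade-off at a prescribed dimension or smoothness constant.

## A. Appendix

### A.1 Guarantees of I-FGSM and Algorithm 1

**Assumption 1.** *The loss $J:\mathbb R^d\to\mathbb R$ is concave, $\Delta>0$, and $\|\nabla J(x)-\nabla J(x')\|_*\le L\|x-x'\|$ for some finite $L$, where $\|\cdot\|_*$ is the dual norm.*

We call such a loss *admissible*, and write $x^*$ for a maximizer on $Q$.

**Theorem A.1.** *Let $J$ be admissible and $T>B>0$.*

*(a) In $\ell_\infty$, I-FGSM with $\alpha_t=B/T$ satisfies $\rho_J(x_T)\ge\rho_{\rm sign}(B)-\frac{LB^2}{2T\Delta}$.*

*(b) In any norm, Algorithm 1 stays in $Q$, travels at most $B$, and satisfies $\rho_J(x_T)\ge\rho^*(B)-\frac{LB^2}{2T\Delta}$.*

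*Proof.* Put $\alpha=B/T$ and $E_t=J(x^*)-J(x_t)$. Suppose that each step has length at most $\alpha$ and satisfies

$$\langle g_t,x_{t+1}-x_t\rangle\ge\lambda_t\langle g_t,x^*-x_t\rangle,\qquad 0\le\lambda_t\le1.\tag{5}$$

Concavity and smoothness give $E_{t+1}\le(1-\lambda_t)E_t+L\alpha^2/2$. Hence

$$E_T\le\Delta\prod_{t<T}(1-\lambda_t)+\frac{LB^2}{2T}.$$

(a) The point $x_{t+1}$ maximizes $\langle g_t,\cdot\rangle$ on $Q\cap(x_t+\alpha Q)$. Since $\|x^*-x_t\|\le\min(1+t\alpha,2)$, this set contains $x_t+\lambda_t(x^*-x_t)$ for $\lambda_t=\alpha/\min(1+t\alpha,2)$. So (5) holds. The sum $\sum_t\lambda_t$ is an upper Riemann sum for the integral in (3), so the product is at most $1-\rho_{\rm sign}(B)$.

(b) The choice of $z_t$ gives (5). By induction $\|x_t\|\le1-\beta_t$, so each step has length at most $\lambda_t(2-\beta_t)=\alpha$. As $(2-u)/u$ is decreasing,

$$\Phi(\beta_{t+1})-\Phi(\beta_t)\ge(\beta_t-\beta_{t+1})\frac{2-\beta_t}{\beta_t}=\alpha.$$

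The product equals $\beta_T$, which is therefore at most $\Phi^{-1}(B)$. ∎

### A.2 The limit of sign-based attacks

We treat sign-based attacks first, because they show the reversal mechanism without randomness. Fix $\eta>0$. Let $\xi_k$ be independent variables with a common $C^\infty$ density supported in $[0,\eta]$. For a vector $u$ of any length, put

$$S(u)=\mathbb E\max_k(u_k+\xi_k).$$

Call argument $k$ *inactive* at $u$ if $u_k+\eta<u_j$ for some $j$.

**Lemma A.2.** *The function $S$ is convex and $C^\infty$, has a Lipschitz gradient, and satisfies $\max_ku_k\le S(u)\le\max_ku_k+\eta$. Deleting an argument that is inactive at $u$ does not change $S$ near $u$.*

*Proof.* The function $S$ is the convolution of a convex Lipschitz function with a smooth, compactly supported density. The bounds follow from $0\le\xi_k\le\eta$. An inactive argument never attains the maximum, and inactivity is an open condition. ∎

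A *sign attack with speeds $\nu_t\ge0$* starts at $x_0=0$, stays in $Q$, and has two properties:

1. $\|x_{t+1}-x_t\|_\infty\le\nu_t$.
2. If $g_{s,i}>0$ for all $s\le t$, then $x_{t+1,i}=\min(1,x_{t,i}+\nu_t)$.

For $\mu\ge0$, I-FGSM and MI-FGSM have speeds $\nu_t=\alpha_t$. HBI-FGSM has speeds $\nu_t=\alpha_t+\mu\nu_{t-1}$, with $\nu_{-1}=0$.

**Theorem A.3.** *For all $B,\zeta>0$ there are a dimension and an admissible loss on which every sign attack with $\sum_t\nu_t\le B$ satisfies $\rho_J(x_t)\le\rho_{\rm sign}(B)+\zeta$ for all $t$.*

*Proof.* Take an integer $N>B$ and $q\in(0,1)$. Put $\tau=B/N$ and

$$u_k=\min(1+k\tau,2),\qquad w_0=1,\qquad w_{k+1}=q\,w_k\frac{u_k-\tau}{u_{k+1}}.$$

The weights $w_k$ decrease. For $k<N$,

$$w_k(u_k-\tau)=q^k\prod_{i\le k}\Big(1-\frac\tau{u_i}\Big)\ge P:=q^N\prod_{i<N}\Big(1-\frac\tau{u_i}\Big).$$

Let $\eta<\min\{(1-q)P,1/4\}$. For $y\in\mathbb R^N$, set $J=-f$ with

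$$f(y)=S\big(w_0(1+y_0),\dots,w_{N-1}(1+y_{N-1})\big)-\frac\eta N\sum_ky_k.$$

Wherever argument $k$ is inactive, $\partial_kJ=\eta/N>0$.

Let $\sigma_t=\sum_{s<t}\nu_s$ and $k(t)=\min(\lfloor\sigma_t/\tau\rfloor,N-1)$. We show by induction on $t$ that all arguments $j>k(t)$ are inactive at $x_t$.

Write $k=k(t)$, and let $t'\le t$ be the first time with $k(t')=k$. Argument $k$ was inactive before $t'$, so property 2 gives $1+x_{t',k}=\min(1+\sigma_{t'},2)\ge u_k$. Since $\sigma_t-\sigma_{t'}\le\tau$, property 1 gives

$$w_k(1+x_{t,k})\ge w_k(u_k-\tau)\ge P.\tag{6}$$

For $j>k$ we have $w_j(1+x_{t,j})\le w_{k+1}u_{k+1}=q\,w_k(u_k-\tau)$. By the choice of $\eta$, argument $j$ is inactive. This closes the induction.

By (6), $f(x_t)\ge P-\eta$. Also $1\le f(0)\le1+\eta$ and $f(-1,\dots,-1)\le2\eta$. Therefore

$$\rho_J(x_t)\le\frac{1-P+2\eta}{1-2\eta}.$$

As $N\to\infty$, the product $\prod_{i<N}(1-\tau/u_i)$ tends to $1-\rho_{\rm sign}(B)$. Choose $N$ large, then $q$ near $1$, and then $\eta$ small. ∎

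### A.3 The limit of all attacks

**The two models.** Fix $R\ge1$. An attack is a measurable, possibly randomized rule. It makes finitely many adaptive queries and then outputs any $\hat x\in Q$.

- A *$(B,K)$-attack* queries points $x_0,x_1,\ldots\in RQ$ and learns the germ of $J$ at each, including the value and all existing derivatives. The start and the number of queries are unrestricted. On every admissible loss, the step lengths $\|x_{t+1}-x_t\|$ sum to at most $B$ after the $K$ longest are discarded.
- An *$(r,T)$-attack* queries $T$ balls $x_t+rQ\subseteq RQ$, for $t=0,\dots,T-1$. It learns the germ of $J$ at every point of each ball.

We write both kinds of query as $U_t=x_t+rQ$, with $r=0$ in the first model.

**The hard losses.** Take $N\ge2$, $q\in(0,1)$, $\eta\in(0,1/4)$, an integer $n\ge1$, and $d\ge2Nn/\eta$. For $k=1,\dots,N$ put

$$\gamma_k=q^{k-1},\qquad w_k=\frac{\gamma_k}{2-\gamma_k},\qquad C_k=(5R/\eta)^{N-k}.$$

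The $w_k$ decrease from $w_1=1$ and satisfy $2w_k=(1+w_k)\gamma_k$.

Let $m(x)$ be the mean of all coordinates of $x$. Let $a_k(x)$ be the mean of $n$ coordinates sampled uniformly with replacement, independently for each $k$. Write $v=1-m$ and $e_k=a_k-m$. *Wall $k$* is the affine function

$$h_k=w_k(1+a_k)-v=(1+w_k)(\gamma_k-v)+w_ke_k.\tag{7}$$

The random loss is $J=-f$, where

$$f=v+S(0,C_1h_1,\dots,C_Nh_N).\tag{8}$$

Since $h_k(0)\le0$, we have $1\le f(0)\le1+\eta$. Consider the point that equals $-1$ on all sampled coordinates and $+1$ elsewhere. There $0\le v\le2Nn/d\le\eta$ and $h_k=-v\le0$, so $f\le2\eta$. Hence $J$ is admissible, with $\Delta\ge1-2\eta$. The same holds for the loss $J^{(k)}$ obtained by deleting the argument $C_kh_k$.

Say that wall $k$ is *exposed* at $x\in RQ$ if

$$h_k(x)\ge-\eta\quad\text{and}\quad h_i(x)<\eta\ \text{ for all }i<k.\tag{9}$$

Let $t_k$ be the first time at which wall $k$ is exposed at some point of $U_t$. Put $t_k=\infty$ if there is no such time.

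**Lemma A.4.** *Suppose that, on every admissible loss, the points $x_t$ and $\hat x$ of each run can be covered by $M$ balls of radius $\eta/4$ with centers in $RQ$. Suppose also that $2MN\exp(-n\eta^2/(8R^2))\le\eta$. Then there is an event $\mathcal E$ of probability at least $1-\eta$ on which:*

*(a) $|e_k(x_t)|\le\eta$ for every $k$ and every query time $t\le t_k$;*

*(b) if $t_N=\infty$, then $\rho_J(\hat x)\le(1-\gamma_N+2\eta)/(1-2\eta)$.*

*Proof.* Suppose wall $k$ is not exposed at $x\in RQ$. If $h_k(x)<-\eta$, then $C_kh_k(x)+\eta<0$. Otherwise $h_i(x)\ge\eta$ for some $i<k$. Since $|h_k|\le4R$ on $RQ$, this gives

$$C_ih_i(x)\ge5RC_k>C_kh_k(x)+\eta.$$

In both cases the argument $C_kh_k$ is inactive, so $J=J^{(k)}$ near $x$. It follows that the runs on $J$ and $J^{(k)}$ with the same random seed make the same queries up to and including time $t_k$. If $t_k=\infty$, they also have the same output.

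Fix $k$, and condition on the seed and on all $a_j$ with $j\ne k$. This determines the run on $J^{(k)}$ and leaves the law of $a_k$ unchanged. At each center $z$ of a cover of that run, Hoeffding's inequality gives

$$\Pr\big(|e_k(z)|>\eta/2\big)\le2\exp\big(-n\eta^2/(8R^2)\big).$$

The function $e_k$ is $2$-Lipschitz in $\ell_\infty$. So, with probability at least $1-\eta/N$, we have $|e_k|\le\eta$ at all points $x_t$ and $\hat x$ of that run. Let $\mathcal E$ be the intersection of these events over $k$. This proves (a).

On $\mathcal E$, if $t_N=\infty$, then $|e_N(\hat x)|\le\eta$. Since $C_N=1$, at $\hat x$ we have

$$f\ge\max\{v,\,w_N(1+a_N)\}\ge\max\{v,\,w_N(2-v)\}-\eta\ge\gamma_N-\eta.$$

The last step holds because the two lines cross at $v=\gamma_N$. Together with $f(0)\le1+\eta$ and $\Delta\ge1-2\eta$, this proves (b). ∎

Since $\rho_J\le1$ on $Q$, showing that $t_N=\infty$ on $\mathcal E$ will give

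$$\mathbb E\,\rho_J(\hat x)\le\frac{1-\gamma_N+2\eta}{1-2\eta}+\eta.\tag{10}$$

**Theorem A.5.** *Let $B,\zeta>0$, $K\ge0$ and $R\ge1$. For every sufficiently large $d$, there is a finitely supported distribution of admissible $C^\infty$ losses on $\ell_\infty^d$ under which every $(B,K)$-attack satisfies*

$$\mathbb E\,\rho_J(\hat x)\le\rho^*(B)+\zeta.$$

*Proof.* Choose $0<\gamma<\Phi^{-1}(B)$ with $1-\gamma\le\rho^*(B)+\zeta/2$. Set $q=\gamma^{1/(N-1)}$, so that $\gamma_N=\gamma$. As $N\to\infty$,

$$2(N-1-K)(1-q)-(1-\gamma)\longrightarrow\Phi(\gamma)>B.$$

We can therefore fix $N$, and then $\eta$, such that

$$2(N-1-K)(1-q)-(1-\gamma)-6N\eta/w_N>B,\qquad 4\eta\le\gamma(1-q),\tag{11}$$

and the right side of (10) is at most $\rho^*(B)+\zeta$.

To cover a run, take $x_0$ as a center. Make $x_t$ a new center whenever it is farther than $\eta/4$ from the latest one. Between consecutive centers there is either a discarded step or a charged length greater than $\eta/4$. Counting $\hat x$, we need at most $M=\lceil4B/\eta\rceil+K+2$ balls. Choose $n$ as in Lemma A.4, and let $d\ge2Nn/\eta$. From now on we work on $\mathcal E$.

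*Position at first exposure.* If $t_k<\infty$, then $h_k\ge-\eta$ and $|e_k|\le\eta$ at $x_{t_k}$. By (7) and the identity $1+a_k=2-v+e_k$,

$$v(x_{t_k})\le\gamma_k+2\eta,\qquad 1+a_k(x_{t_k})\ge2-\gamma_k-3\eta.\tag{12}$$

*Order of exposure.* Suppose $t=t_{k+1}$ is finite and $t_k\ge t$. Then $|e_k(x_t)|\le\eta$, and $v(x_t)\le\gamma_{k+1}+2\eta$ by (12). From (7) and (11),

$$h_k(x_t)\ge(\gamma_k-\gamma_{k+1}-2\eta)-\eta\ge\eta.$$

This contradicts (9) for wall $k+1$. Hence $t_k<t_{k+1}$ whenever $t_{k+1}$ is finite.

*Distance between exposures.* At $x_{t_{k+1}}$ we have $h_k<\eta$, so (12) gives

$$1+a_k(x_{t_{k+1}})\le\frac{\gamma_{k+1}+3\eta}{w_k}=q(2-\gamma_k)+\frac{3\eta}{w_k}.$$

The function $a_k$ is $1$-Lipschitz. Comparing with its value at $x_{t_k}$ in (12), we get

$$\|x_{t_{k+1}}-x_{t_k}\|_\infty\ge(2-\gamma_k)(1-q)-6\eta/w_N.\tag{13}$$

Now suppose $t_N<\infty$. The $N-1$ stretches from $t_k$ to $t_{k+1}$ share no step, and at most $K$ of them contain a discarded step. Each main term in (13) is at most $2(1-q)$, and

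$$\sum_{k<N}(2-\gamma_k)(1-q)=2(N-1)(1-q)-(1-\gamma).$$

By (11), the remaining stretches have total length greater than $B$. This contradicts the budget. So $t_N=\infty$ on $\mathcal E$, and (10) applies. ∎

**Theorem A.6.** *Let $0<r<1$, $T\ge1$ and $R\ge1$.*

*(a) In every norm, some deterministic $(r,T)$-attack has $\rho_J(\hat x)\ge1-(1-r)^T$ on all admissible losses.*

*(b) For every $\zeta>0$ and every sufficiently large $d$, there is a finitely supported distribution of admissible $C^\infty$ losses on $\ell_\infty^d$ under which every $(r,T)$-attack has $\mathbb E\,\rho_J(\hat x)\le1-(1-r)^T+\zeta$.*

*Proof.* (a) Following [17], put $y_0=0$ and let $y_{t+1}$ maximize $J$ on $(1-r)y_t+rQ\subseteq Q$. This ball contains $(1-r)y_t+rx^*$, so $J(y_{t+1})\ge(1-r)J(y_t)+rJ(x^*)$. Output $y_T$.

(b) Use (8) with $N=T+1$ and $0<q<1-r$. Take $q$ near $1-r$ and then $\eta$ small, so that

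$$3\eta<w_N(1-q-r)\tag{14}$$

and the right side of (10) is at most $1-(1-r)^T+\zeta$. Choose $n$ as in Lemma A.4 with $M=T+1$, and work on $\mathcal E$.

Suppose $t=t_{k+1}$ is finite and $t_k\ge t$. Then $|e_k(x_t)|\le\eta$ and $|e_{k+1}(x_t)|\le\eta$. Let wall $k+1$ be exposed at $x\in U_t$, and put $b=1+m(x_t)+r$. As $\|x-x_t\|_\infty\le r$,

$$v(x)\ge2-b,\qquad 1+a_{k+1}(x)\le b+\eta,\qquad 1+a_k(x)\ge b-2r-\eta.$$

Substituting into (9) gives

$$2-b\le v(x)\le w_{k+1}b+2\eta,\qquad w_k(b-2r)\le v(x)+2\eta.$$

The first chain yields $b\ge2-\gamma_{k+1}-2\eta$. Eliminating $v(x)$ between the two yields $(w_k-w_{k+1})b\le2rw_k+4\eta$. Therefore

$$2w_k(1-q)=(w_k-w_{k+1})(2-\gamma_{k+1})\le2rw_k+6\eta,$$

which contradicts (14).

So a finite $t_N$ would force $t_1<\dots<t_N$, and this takes $T+1$ queries. Hence $t_N=\infty$ on $\mathcal E$, and (10) applies. ∎

**Corollary A.7.** *Theorems A.5 and A.6(b) hold for every norm whose unit ball maps linearly onto a cube $[-1,1]^d$ with $d$ sufficiently large. In particular, they hold for the $\ell_1$ norm and for the spectral and nuclear norms of square matrices, in sufficiently high dimension.*

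*Proof.* Let $\pi$ be such a map. Then $\|\pi y\|_\infty\le\|y\|$, and $\pi$ maps each ball onto a ball of the same radius. Moreover $\rho_{J\circ\pi}(y)=\rho_J(\pi y)$, and the germ of $J$ at $\pi y$ determines the germ of $J\circ\pi$ at $y$. Applying $\pi$ to the queries and output of an attack on $J\circ\pi$ thus gives an $\ell_\infty$ attack on $J$ with the same parameters and gain.

For $\ell_1$, take a matrix with entries $\pm1$ whose columns include all of $\{\pm1\}^d$. Taking the diagonal maps the spectral ball onto the cube, and the nuclear ball onto the $\ell_1$ ball. ∎

### A.4 The movement of AdaI-FGM and AdaMI-FGM

**Theorem A.8.** *Let $0\le\mu<1$, $\delta>0$, $B>0$ and $d\ge2$. There is an admissible loss on $\ell_\infty^d$ such that, for all sufficiently small $\alpha>0$, every iterate of (2) reached within distance $B$ satisfies*

$$\rho_J(x_t)\le\frac{40B}{(1-\mu)^2\sqrt{d-1}}.$$

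*Proof.* Scaling $J$ and $\delta$ together does not change (2), so assume $\delta=1$. Put $N=d-1$, $\kappa=2/(1-\mu)^2$ and $c=5\kappa B/\sqrt N$. The claimed bound is $4c$, so we may assume $c\le1/4$.

Let $\theta=c/(8N)$ and $c_k=c+8(k-1)\theta$, so that $c_{N+1}=2c$. Let $\psi$ be smooth and convex, with $\psi=0$ on $(-\infty,0]$ and $\psi'=1$ on $[\theta,\infty)$. In coordinates $(y,z_1,\dots,z_N)$ define

$$J=y-\theta\sum_{k=1}^N\psi(y-c_k-\theta z_k).$$

Then $1/2\le\partial_yJ\le1$ and $0\le\partial_{z_k}J\le\theta^2$. Hence $\Delta\ge1/2$, and no coordinate ever decreases under (2). On $Q$, we have $\partial_{z_k}J=\theta^2$ whenever $y\ge c_k+2\theta$.

*The coordinate $y$.* Its gradient term in (2) lies between $\alpha/(4\sqrt{t+1})$ and $2\alpha/\sqrt{t+1}$. In particular, $y_t$ eventually reaches $1$. Unrolling the momentum and using $t+1\le(j+1)(t+1-j)$ gives

$$y_{t+1}-y_t\le\sum_{j=0}^t\frac{2\alpha\mu^j}{\sqrt{t+1-j}}\le\frac{\kappa\alpha}{\sqrt{t+1}},\qquad\text{so}\qquad y_t\le2\kappa\alpha\sqrt t.$$

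Take $\alpha\le\theta/\kappa$. Every step of $y$ is then at most $\theta$. Once $y_t\ge c$, every step is also at most $2\kappa^2\alpha^2/c$.

*The coordinates $z_k$.* Let $\tau_k$ be the first time with $y_t>c_k$. Before $\tau_k$, both $z_k$ and its partial derivative are zero. The first iterate with $y\ge c_k+2\theta$ has $y\le c_k+3\theta$. So at least

$$\frac{5\theta c}{2\kappa^2\alpha^2}\ge\frac{c^2}{4N\kappa^2\alpha^2}$$

times in $[\tau_k,\tau_{k+1})$ have $\partial_{z_k}J=\theta^2$.

Let $G$ be the sum of the squares of $\partial_{z_k}J(x_t)$ over $t<\tau_{k+1}$. Then $\sqrt G\ge\theta^2c/(2\kappa\alpha\sqrt N)$, so $G\ge1$ for small $\alpha$. Each of these derivatives is at least its square divided by $\theta^2$. The gradient terms for $z_k$ during $[\tau_k,\tau_{k+1})$ therefore sum to at least

$$\frac{\alpha G}{\theta^2(\sqrt G+1)}\ge\frac{\alpha\sqrt G}{2\theta^2}\ge\frac{c}{4\kappa\sqrt N}.$$

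The last number is less than $1$, and $z_k=0$ at time $\tau_k$. So $z_k$ moves at least this far during the interval, even with clipping.

The $N$ intervals are disjoint. Reaching time $\tau_{N+1}$ thus takes distance at least $c\sqrt N/(4\kappa)>B$. Every iterate within the budget has $y\le2c$, and so its gain is at most $2c/\Delta\le4c$. ∎
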